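# Continuity bounds for the entanglement of formation that are attained in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the difference between the entanglement of formation of two states at trace distance at most $\varepsilon$, where one party has dimension $d$ and the other has arbitrary finite dimension. The bound is the maximum of an explicit function of one angle. For every $d\ge2$ it is attained exactly at $d$ or more values of $\varepsilon\in(0,1-1/d)$, and at every other value it exceeds the optimal bound by a factor of at most $1+1/d$. A refinement that depends on the entanglement of one of the states, assumed to lie below a threshold when $d\geq3$, is attained for every $\varepsilon\le1/13$. The same extremal states determine, within the same factor, the optimal bound for the convex roof of every Tsallis entropy and of every Rényi entropy of order in $(0,1)$. For $d=2$, the uniform bound on the entanglement of formation is attained at exactly ten distances in $(0,1/2)$.

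## 1 Introduction

The entanglement of a bipartite pure state is measured by an entropy of its marginal. The convex roof extends such a measure to mixed states, and for the von Neumann entropy it gives the entanglement of formation $E_F$ [BDSW96]. States are prepared and measured only approximately, so one needs to know how far these measures can move when the state moves by $\varepsilon$ in trace distance.

For many entropies the answer is known. Audenaert [Aud07] found the tight form of Fannes' inequality. Hanson and Datta [HD17b] showed that one pair of states is extremal for a whole family, which contains the von Neumann and Tsallis entropies and the Rényi entropies of order below one. The pair consists of a pure state and the majorization-minimal state in its $\varepsilon$-ball [HD17a, HOS18]. The tight bound for the quantum conditional entropy was recently proved in [BCK+26].

For $E_F$, the first continuity bound is due to Nielsen [Nie00]. Winter [Win16] obtained one that involves only the smaller local dimension $d$, and Wilde [Wil20] improved it to

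$$|E_F(\rho)-E_F(\sigma)|\le\delta\log(d-1)+h_2(\delta),\qquad \delta=\sqrt{\varepsilon(2-\varepsilon)}\le1-\tfrac1d, \tag{1}$$

where $h_2$ is the binary entropy. For related semicontinuity estimates see [Shi26]. The proof of (1) converts trace distance into fidelity and back. The conversion back can be avoided by using fidelity-based entropy bounds [LKAT23, TT26], but to our knowledge no attained bound in trace distance has been obtained in this way.

We prove a bound that is attained for every $d$, and we treat the convex roofs of all the entropies named above. The majorization-minimal states of [HD17b] appear again, now as the Schmidt spectra of optimal decompositions. The extremal states are built from optimal cloning maps and are indexed by an integer, the number of copies being cloned. For this reason they attain the uniform bound on a discrete set of distances. For $E_F$ and $d=2$ we prove that no other states can remove this restriction.

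Section 2 fixes notation and Section 3 states the results. Section 4 reduces them to a construction, given in Section 5, and a concavity theorem, proved in Section 6. Section 7 treats equality for $d=2$. The lemmas are proved in Section 8, and Appendix A contains an inequality for power sums.

## 2 Notation and definitions

Let $A=\mathbb C^d$ with $d\ge2$, and let $B$ be any finite-dimensional Hilbert space. We write $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ for the trace distance, $\tau=\mathbb 1_A/d$ for the completely mixed state, $\psi_A$ for the marginal of a vector $\psi\in A\otimes B$, and $\prec$ for majorization. Logarithms are natural.

Throughout, $H$ is one of the following entropies on $A$, and $q$ is called its *order*:

- the von Neumann entropy $S(\omega)=-\operatorname{Tr}\omega\log\omega$, with $q=1$;
- the Tsallis entropy $(\operatorname{Tr}\omega^q-1)/(1-q)$, with $q\in(0,1)\cup(1,\infty)$;
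- the Rényi entropy $(\log\operatorname{Tr}\omega^q)/(1-q)$, with $q\in(0,1)$.

Each is continuous, concave and strictly Schur concave, and vanishes on pure states. Its convex roof is

$$E_H(\rho)=\min\Big\{\sum_ip_iH(\psi_{i,A}):\ \rho=\sum_ip_i|\psi_i\rangle\langle\psi_i|\Big\}.$$

By Carathéodory's theorem, allowing continuous ensembles does not change the minimum. The function $E_H$ is convex with values in $[0,H(\tau)]$, and $E_F=E_S$. The optimal uniform continuity bound is

$$\Delta_H(\varepsilon)=\sup\{|E_H(\rho)-E_H(\sigma)|:\ T(\rho,\sigma)\le\varepsilon\},$$

where the supremum runs over all $B$ and all states on $A\otimes B$.

It is convenient to work with angles. Put

$$\gamma=\gamma(\varepsilon)=\arcsin\sqrt\varepsilon,\qquad \theta_k=\arcsin\sqrt{\frac{d-1}{k+d}}\quad(k=0,1,2,\dots).$$

For $\theta\in[0,\theta_0]$, let

$$\tau_\theta=\operatorname{diag}\Big(\cos^2\theta,\frac{\sin^2\theta}{d-1},\dots,\frac{\sin^2\theta}{d-1}\Big),\qquad s(\theta)=H(\tau_\theta).$$

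Thus $\tau_\theta$ is the majorization-minimal state within distance $\sin^2\theta$ of a pure state, $s(\theta)$ is the bound of [HD17b] at that distance, and $\tau_{\theta_0}=\tau$. The function $s$ is strictly increasing, and it is concave as a function of $\sin^2\theta$.

Finally, for $\kappa>0$ and $\varepsilon\in[0,1]$, define

$$J_\kappa(\theta,\varepsilon)=(1-\varepsilon)s(\theta)+\varepsilon H(\tau)-\kappa\, s\big((\theta-\gamma)_+\big),\qquad \Omega_\kappa(\varepsilon)=\max_{0\le\theta\le\theta_0}J_\kappa(\theta,\varepsilon).$$

We omit the subscript when $\kappa=1$. The function $\Omega_\kappa$ is continuous and nondecreasing, and equals $H(\tau)$ for $\varepsilon\ge1-1/d$. Its least concave majorant $\overline\Omega_\kappa$ on $[0,1]$ is therefore also nondecreasing.

## 3 Main results

Let $K_d$ be the largest integer $k$ with $(k+2-d)\log(k+1)<2(k+d)$. Then $K_d\ge d$ and $K_2=10$.

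**Theorem 3.1 (Uniform continuity bound).** *Let $H=S$ and $0<\varepsilon<1-1/d$. If $T(\rho,\sigma)\le\varepsilon$, then*

$$|E_F(\rho)-E_F(\sigma)|\le\Omega(\varepsilon)=\max_{\gamma\le\theta\le\theta_0}\big[(1-\varepsilon)s(\theta)+\varepsilon\log d-s(\theta-\gamma)\big]. \tag{2}$$

*The maximizer $\hat\theta(\varepsilon)$ is unique. Moreover:*

1. *For each $k=1,\dots,K_d$ there is exactly one $\varepsilon_k$ with $\hat\theta(\varepsilon_k)=\theta_k$. At $\varepsilon=\varepsilon_k$, equality holds in (2) for suitable $B$, $\rho$ and $\sigma$.*
2. *If $d=2$, equality can hold in (2) only for $\varepsilon\in\{\varepsilon_1,\dots,\varepsilon_{10}\}$.*

When the entanglement of one state is known, there is a bound in closed form, and it is attained on a whole interval of distances.

**Theorem 3.2 (State-dependent bound).** *Let $H=S$, $0<\varepsilon<1-1/d$ and $0\le\eta<\theta_0-\gamma$. If $d\ge3$, assume also that $\eta+\gamma\le\hat\theta(\varepsilon)$. Then $E_F(\rho)\le s(\eta)$ and $T(\rho,\sigma)\le\varepsilon$ imply*

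$$E_F(\sigma)\le(1-\varepsilon)\,s(\eta+\gamma)+\varepsilon\log d. \tag{3}$$

*Equality is attained whenever $\eta+\gamma=\theta_k$ for some $k$. An admissible $\eta$ of this form exists for every $d$ and every $\varepsilon\le1/13$, and for every $\varepsilon\le1/3$ if $d=2$.*

**Theorem 3.3 (The whole family).** *For every entropy $H$ of Section 2 and every $\varepsilon\in[0,1]$,*

$$\frac d{d+1}\,\overline\Omega(\varepsilon)\le\Delta_H(\varepsilon)\le\overline\Omega(\varepsilon). \tag{4}$$

*For $\varepsilon\ge1-1/d$ we have $\Delta_H(\varepsilon)=H(\tau)$. If $q=1$ or $q\le\frac12$, then $\overline\Omega=\Omega$. If $q\le\frac12$, then*

$$\Omega(\varepsilon)=(1-\varepsilon)\,s(\gamma)+\varepsilon H(\tau)\qquad(\varepsilon\le1-1/d), \tag{5}$$

*and this bound is attained at $\varepsilon=(d-1)/(k+d)$ for every $k\ge0$.*

**Remark.**

- The bound (2) implies (1). By concavity, the bracket in (2) is at most $S(\omega)-S(\tau_{\theta-\gamma})$, where $\omega=(1-\varepsilon)\tau_\theta+\varepsilon\tau$. These two states have root fidelity at least $1-\varepsilon$, and hence trace distance at most $\delta$, so [Aud07] applies. For $d=2$ and $\varepsilon=0.01$, (1) gives about $0.41$ and (2) about $0.14$.
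- For $H=S$ and $\varepsilon\to0$ we have $\Omega(\varepsilon)\sim\sqrt\varepsilon\,\max s'$, while the extremal states give $\sqrt\varepsilon\,s'(\theta_k)$. For $d=2$ and $k=10$, both constants lie between $1.325486$ and $1.325487$.
- The extremal states do not depend on $H$. They use $\dim B=\binom{k+d}{d-1}+d$, and we make no claim of optimality when $\dim B$ is also prescribed.
- We do not determine $\Delta_H$ exactly between the distances at which the bound is attained.

## 4 Proof strategy

For the upper bounds, we carry an optimal decomposition of $\rho$ over to $\sigma$ by means of a filter. The filter is the one used by Regula, Lami and Datta [RLD25] to sharpen a lemma of Datta and Renner.

**Lemma 4.1.** *Let $T(\rho,\sigma)\le\varepsilon$. Let $D_\pm$ be the positive and negative parts of $\rho-\sigma$, and put $M=\sigma+D_+=\rho+D_-$. On the support of $M$ there is an operator $0\le G\le\mathbb 1$ with $GMG=\sigma$. Consequently $G\rho G\le\sigma$, and*

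$$\operatorname{Tr}\rho(\mathbb 1-G^2)\le\operatorname{Tr}M(\mathbb 1-G^2)=\operatorname{Tr}D_+\le\varepsilon. \tag{6}$$

We also need to control the entanglement of each filtered vector. For unit vectors, let $\angle(\psi,\varphi)=\arccos|\langle\psi|\varphi\rangle|$, and define $\Theta(\psi)\in[0,\theta_0]$ by $s(\Theta(\psi))=H(\psi_A)$.

**Lemma 4.2.** *Let $\psi,\varphi\in A\otimes B$ be unit vectors.*

*(a) If $q>\frac12$, then $|\Theta(\varphi)-\Theta(\psi)|\le\angle(\psi,\varphi)$.*

*(b) If $q\le\frac12$, then $H(\varphi_A)-H(\psi_A)\le s(\min\{\angle(\psi,\varphi),\theta_0\})$.*

**Proposition 4.3.** *Let $\kappa>0$, with $\kappa=1$ if $q\le\frac12$. If $T(\rho,\sigma)\le\varepsilon$, then $E_H(\sigma)-\kappa E_H(\rho)\le\overline\Omega_\kappa(\varepsilon)$.*

*Proof.* Let $\{p_i,\psi_i\}$ be an optimal decomposition of $\rho$ with all $p_i>0$. Write $G\psi_i=\sqrt{1-t_i}\,\varphi_i$ with $\varphi_i$ a unit vector. By (6), $\sum_ip_it_i\le\varepsilon$. Since $G\ge G^2$, for $t_i<1$ we have

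$$\langle\psi_i|\varphi_i\rangle=\frac{\langle\psi_i|G|\psi_i\rangle}{\sqrt{1-t_i}}\ge\frac{\langle\psi_i|G^2|\psi_i\rangle}{\sqrt{1-t_i}}=\sqrt{1-t_i}. \tag{7}$$

Thus $\angle(\psi_i,\varphi_i)\le\gamma(t_i)$, which is trivially true for $t_i=1$ as well.

The state $\sigma$ is the sum of $G\rho G=\sum_ip_i(1-t_i)|\varphi_i\rangle\langle\varphi_i|$ and a positive operator of trace $\sum_ip_it_i$. Convexity of $E_H$ gives the first inequality in

$$
\begin{aligned}
E_H(\sigma)-\kappa E_H(\rho)&\le\sum_ip_i\big[(1-t_i)H(\varphi_{i,A})+t_iH(\tau)-\kappa H(\psi_{i,A})\big]\\
&\le\sum_ip_i\,\Omega_\kappa(t_i)\le\overline\Omega_\kappa(\varepsilon).
\end{aligned} \tag{8}
$$

For the second inequality, suppose first that $q>\frac12$. Then Lemma 4.2(a) bounds the $i$th bracket by $J_\kappa(\Theta(\varphi_i),t_i)$. If $q\le\frac12$, then $H\ge0$ and Lemma 4.2(b) bound it by

$$(1-t_i)\big[H(\varphi_{i,A})-H(\psi_{i,A})\big]+t_iH(\tau)\le J\big(\min\{\gamma(t_i),\theta_0\},t_i\big). \tag{9}$$

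The last inequality in (8) holds because $\overline\Omega_\kappa$ is concave and nondecreasing. $\square$

In the other direction, Section 5 constructs, for every $k\ge0$ and $\varepsilon\in[0,1]$, states satisfying

$$T(\rho,\sigma)\le\varepsilon,\qquad E_H(\rho)\le s\big((\theta_k-\gamma)_+\big),\qquad E_H(\sigma)\ge(1-\varepsilon)s(\theta_k)+\varepsilon H(\tau). \tag{10}$$

In particular, $\Delta_H(\varepsilon)\ge J(\theta_k,\varepsilon)$. Such pairs can be combined using the following standard fact.

**Lemma 4.4.** *If $B=B'\oplus B''$, and $\rho',\rho''$ are states on $A\otimes B'$ and $A\otimes B''$, then*

$$E_H\big(p\rho'\oplus(1-p)\rho''\big)=pE_H(\rho')+(1-p)E_H(\rho'').$$

*Consequently $\Delta_H$ is concave.*

The upper and lower bounds meet when the concave majorant can be dropped and the maximizing angle is one of the $\theta_k$. Our main technical result settles both points for the von Neumann entropy.

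**Theorem 4.5.** *Let $H=S$ and $\kappa>0$.*

*(a) For $0<\varepsilon<1-1/d$, the ratio $s'(\theta)/s'(\theta-\gamma)$ decreases strictly from $\infty$ to $0$ on $(\gamma,\theta_0)$. The unique maximizer of $J_\kappa(\cdot,\varepsilon)$ is the solution of*

$$(1-\varepsilon)\,s'(\theta)=\kappa\,s'(\theta-\gamma). \tag{11}$$

*(b) If $\kappa\ge1$ or $d=2$, then $\Omega_\kappa$ is concave on $[0,1]$, with $\Omega_\kappa'>0$ and $\Omega_\kappa''<0$ on $(0,1-1/d)$.*

*(c) The function $s''$ has a unique zero $\theta_*$ in $(0,\theta_0)$, and $\hat\theta$ is an increasing bijection from $(0,1-1/d)$ onto $(\theta_*,\theta_0)$. Moreover, $\theta_k>\theta_*$ if and only if $(k+2-d)\log(k+1)<2(k+d)$.*

We now deduce the main results, apart from part 2 of Theorem 3.1, which is proved in Section 7.

**Proof of (2) and of Theorem 3.1, part 1.** Apply Proposition 4.3 and Theorem 4.5(a,b) with $\kappa=1$, for both orderings of $\rho$ and $\sigma$. This gives (2) and the uniqueness of $\hat\theta$. Since $\theta_k$ decreases with $k$, Theorem 4.5(c) gives the numbers $\varepsilon_1,\dots,\varepsilon_{K_d}$. The states (10) then attain $J(\theta_k,\varepsilon_k)=\Omega(\varepsilon_k)$. $\square$

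**Proof of Theorem 3.2.** Suppose that $\eta>0$, and put $\kappa=(1-\varepsilon)s'(\eta+\gamma)/s'(\eta)$. By Theorem 4.5(a), $\eta+\gamma$ maximizes $J_\kappa(\cdot,\varepsilon)$, and $\kappa\ge1$ if $\eta+\gamma\le\hat\theta(\varepsilon)$. Proposition 4.3 and Theorem 4.5(b) give

$$E_F(\sigma)\le\kappa s(\eta)+J_\kappa(\eta+\gamma,\varepsilon),$$

which is (3). The case $\eta=0$ follows by letting $\eta\downarrow0$. When $\eta+\gamma=\theta_k$, the states (10) give equality.

For $k=12d-13$ we have $\sin^2\theta_k=1/13$ and

$$\frac{k+2-d}{k+d}\log(k+1)=\frac{11}{13}\log\big(12(d-1)\big)>2.$$

Hence $\theta_k\le\theta_*<\hat\theta(\varepsilon)$, and $\eta=\theta_k-\gamma$ is admissible for all $\varepsilon\le1/13$. For $d=2$ take $k=1$, for which $\sin^2\theta_1=1/3$. $\square$

**Proof of Theorem 3.3.** The upper bound in (4) is Proposition 4.3. For the lower bound, fix $\theta\in(0,\theta_0]$ and choose $k\ge1$ with $\theta_k\le\theta\le\theta_{k-1}$. Put $\lambda=\sin\theta_k/\sin\theta$, so that

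$$1\ge\lambda^2\ge\frac{k+d-1}{k+d}\ge\frac d{d+1}.$$

Let $\eta=(\theta-\gamma)_+$ and $\tilde\eta=\arcsin(\lambda\sin\eta)$. The map $t\mapsto\arcsin(\lambda\sin t)$ is 1-Lipschitz and sends $\theta$ to $\theta_k$. Hence $\tilde\eta\ge(\theta_k-\gamma)_+$.

A concave function $f$ on an interval $[0,a]$ satisfies $f(\lambda^2x)-f(\lambda^2x')\ge\lambda^2[f(x)-f(x')]$ for $x\ge x'$. Applying this to $s$ as a function of $\sin^2\theta$, we obtain

$$
\begin{aligned}
J(\theta_k,\varepsilon)&\ge s(\theta_k)-s(\tilde\eta)+\varepsilon\big[H(\tau)-s(\theta_k)\big]\\
&\ge\lambda^2\big[s(\theta)-s(\eta)\big]+\varepsilon\big[H(\tau)-s(\theta)\big]\ge\lambda^2J(\theta,\varepsilon).
\end{aligned}
$$

By (10), $\Delta_H\ge\frac d{d+1}\Omega$. Since $\Delta_H$ is concave, (4) follows. For $\varepsilon\ge1-1/d$, take $k=0$ in (10).

For $q=1$, the concavity of $\Omega$ is Theorem 4.5(b). Now let $q\le\frac12$ and $\varepsilon\le1-1/d$. Apply the estimate (9) to two vectors with common Schmidt bases and marginals $\tau_\theta$ and $\tau_{(\theta-\gamma)_+}$. It gives $J(\theta,\varepsilon)\le J(\gamma,\varepsilon)$, which is (5). Then

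$$H(\tau)-\Omega(\varepsilon)=(1-\varepsilon)\big[H(\tau)-s(\min\{\gamma,\theta_0\})\big]$$

is a product of two nonnegative, nonincreasing convex functions on $[0,1]$, so it is convex. Finally, the states (10) attain (5) when $\gamma=\theta_k$. $\square$

## 5 The extremal states

Let $B_k=\operatorname{Sym}^{k+1}(\mathbb C^d)$ be the space of $k+1$ bosons in $d$ modes, with creation operators $a_j^\dagger$. Define

$$W:\operatorname{Sym}^k(\mathbb C^d)\to A\otimes B_k,\qquad Wv=\frac1{\sqrt{k+d}}\sum_{j=1}^de_j\otimes a_j^\dagger v.$$

This is an isometry, because $\sum_ja_ja_j^\dagger=k+d$ on its domain. It is a dilation of the optimal $k\to k+1$ cloning channel [Wer98]. Let $V_k$ be its range.

The group $U(d)$ acts on $A\otimes B_k$ by the local unitaries $\bar U\otimes U^{\otimes(k+1)}$, and $W$ intertwines $U^{\otimes k}$ with this action. By Pieri's rule there are two inequivalent irreducible components, with highest weights $(k,0,\dots,0)$ and $(k+1,0,\dots,0,-1)$. They are $V_k$ and $V_k^\perp$. Let $\mu_k$ and $\nu_k$ be the normalized projections onto them. We refer to averaging over the group as *twirling*.

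Let $v_0$ be the state with all $k$ bosons in the first mode. Define the orthonormal vectors

$$\xi=\frac{e_1\otimes a_1^\dagger v_0}{\sqrt{k+1}},\qquad\xi'=\frac1{\sqrt{d-1}}\sum_{j\ge2}e_j\otimes a_j^\dagger v_0,$$

and put

$$\varphi=Wv_0=\cos\theta_k\,\xi+\sin\theta_k\,\xi',\qquad\chi=\sin\theta_k\,\xi-\cos\theta_k\,\xi'.$$

**Proposition 5.1 (Properties of $V_k$).**

*(a) Every unit vector in $V_k$ has marginal majorized by $\tau_{\theta_k}$.*

*(b) With $Q=|e_1\rangle\langle e_1|\otimes\mathbb 1$, the twirl of $(Q-\cos^2\theta_k)|\varphi\rangle\langle\varphi|$ is zero.*

*(c) For each $\varepsilon\in[0,1]$ there are states on $A\otimes(B_k\oplus\mathbb C^d)$ that satisfy (10) for every $H$.*

*Proof.* (a) For a unit vector $v$, the marginal of $Wv$ is $(\mathbb 1+N)/(k+d)$, where $N_{jl}=\langle v|a_j^\dagger a_l|v\rangle$. The matrix $N$ is positive semidefinite with trace $k$, so $N\prec\operatorname{diag}(k,0,\dots,0)$.

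(b) We have $W^\dagger\xi=\cos\theta_k\,v_0$ and $W^\dagger\xi'=\sin\theta_k\,v_0$. Hence $\chi\in V_k^\perp$, and the twirl of $|\chi\rangle\langle\varphi|$ vanishes by Schur's lemma. The claim follows from $(Q-\cos^2\theta_k)\varphi=\sin\theta_k\cos\theta_k\,\chi$.

(c) Let $\Phi$ be a maximally entangled state between $A$ and the additional summand $\mathbb C^d$, and put

$$\sigma=(1-\varepsilon)\mu_k\oplus\varepsilon\Phi.$$

By (a) and Lemma 4.4, $E_H(\sigma)\ge(1-\varepsilon)s(\theta_k)+\varepsilon H(\tau)$. If $\gamma\le\theta_k$, put

$$\rho=(1-\varepsilon)\mu_k+\varepsilon\nu_k.$$

This is the twirl of the pure state

$$\cos\gamma\,\varphi+\sin\gamma\,\chi=\cos(\theta_k-\gamma)\,\xi+\sin(\theta_k-\gamma)\,\xi',$$

whose marginal is $\tau_{\theta_k-\gamma}$. Therefore $E_H(\rho)\le s(\theta_k-\gamma)$.

If $\gamma>\theta_k$, take the separable state just obtained for $\gamma=\theta_k$. Give it weight $(1-\varepsilon)/\cos^2\theta_k$, and put the remaining weight on a product state. The resulting $\rho$ has $E_H(\rho)=0$.

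In both cases $\rho$ and $\sigma$ dominate $(1-\varepsilon)\mu_k$, so $T(\rho,\sigma)\le\varepsilon$. $\square$

The use of twirling to evaluate convex roofs goes back to [TV00, VW01]. The mixtures of $\mu_k$ and $\nu_k$ are the isotropic states when $k=0$. When $d=2$ they are, up to a local unitary, the rotationally symmetric states whose entanglement of formation was computed by Manne and Caves [MC08].

## 6 Proof of Theorem 4.5

### 6.1 The maximizer

On $(0,\theta_0)$ put $y=s'$ and $L(t)=\log\big((d-1)\cot^2t\big)>0$. Then $L'=-4/\sin2t$, and

$$y=L\sin2t,\qquad y'=2L\cos2t-4,\qquad y''=-4y-8\cot2t. \tag{12}$$

It follows that

$$yy''-(y')^2=-4\,(L^2-2L\cos2t+4)<0.$$

So $\ell=y'/y$ has strictly negative derivative. The function $y$ is positive and tends to $0$ at both endpoints, so $\ell$ has exactly one zero $\theta_*$. For the same reasons, $y(\theta)/y(\theta-\gamma)$ decreases strictly from $\infty$ to $0$ on $(\gamma,\theta_0)$.

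The function $J_\kappa(\cdot,\varepsilon)$ increases on $[0,\gamma]$, and on $(\gamma,\theta_0)$ its derivative is $(1-\varepsilon)y(\theta)-\kappa y(\theta-\gamma)$. This proves (a).

From now on $\theta$ denotes the maximizer, regarded as a function of $\gamma\in(0,\theta_0)$, and $\eta=\theta-\gamma$. Put

$$u=\ell(\eta)-2\tan\gamma,\qquad w=\ell(\theta)-2\tan\gamma,$$

so that $u>w$. By the implicit function theorem $\theta$ is smooth in $\gamma$, and logarithmic differentiation of (11) gives

$$\frac{d\theta}{d\gamma}=\frac u{u-w}. \tag{13}$$

We claim that

$$u>0\quad\text{whenever }\kappa\ge1. \tag{14}$$

In that case (11) gives $y(\eta)<y(\theta)$. Since $L$ is decreasing, $\sin2\eta<\sin2\theta$. Using $\log x\ge2(x-1)/(x+1)$ for $x\ge1$, we find

$$L(\eta)-L(\theta)=2\log\frac{\tan\theta}{\tan\eta}\ge\frac{4\sin\gamma}{\sin(\theta+\eta)}=\frac{4\sin2\gamma}{\sin2\theta+\sin2\eta}\ge\frac{2\sin2\gamma}{\sin2\theta}.$$

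By (12), therefore,

$$y(\eta)<y(\theta)\le L(\eta)\sin2\theta-2\sin2\gamma=y(\eta)\cos2\gamma+\tfrac12y'(\eta)\sin2\gamma.$$

Dividing by $y(\eta)$ gives $\ell(\eta)>2\tan\gamma$, which is (14).

### 6.2 Concavity

Since $\theta$ is a stationary point of $J_\kappa(\cdot,\varepsilon)$, equation (11) gives

$$\Omega_\kappa'(\varepsilon)=\log d-s(\theta)+\frac{\kappa y(\eta)}{\sin2\gamma}=\log d-s(\theta)+\tfrac12y(\theta)\cot\gamma>0.$$

By (13), the derivative of this expression with respect to $\gamma$ is

$$\tfrac12y(\theta)\cot\gamma\left[\frac{uw}{u-w}-\frac1{\sin\gamma\cos\gamma}\right]. \tag{15}$$

We show that the bracket is negative.

*Case 1: $\theta>\pi/4$.* Then $d\ge3$, so $\kappa\ge1$ by assumption, and $u>0$ by (14). By (12), $y'(\theta)<0$, so $w<0$. Both terms in the bracket are negative.

*Case 2: $\theta\le\pi/4$.* Write $\ell(t)=2\cot2\alpha(t)$ with $\alpha(t)\in(0,\pi/2)$. On $(0,\pi/4)$, (12) gives $\ell'<-4-\ell^2$, and hence $\alpha'=-\ell'/(4+\ell^2)>1$. Thus $\Gamma=\alpha(\theta)-\alpha(\eta)$ lies in $(\gamma,\pi/2)$. The addition formulas give

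$$\frac{uw}{u-w}=\frac{2\cos(2\alpha(\eta)+\gamma)\cos(2\alpha(\theta)+\gamma)}{\cos^2\gamma\,\sin2\Gamma}\le\frac{2\cos^2\Gamma}{\cos^2\gamma\,\sin2\Gamma}=\frac{\cot\Gamma}{\cos^2\gamma}<\frac1{\sin\gamma\cos\gamma}.$$

So (15) is negative, and $\Omega_\kappa''<0$ on $(0,1-1/d)$. Since $\Omega_\kappa$ is continuous, nondecreasing, and constant on $[1-1/d,1]$, it is concave on $[0,1]$. This proves (b).

### 6.3 The range of the maximizer

Let $\kappa=1$. By (13) and (14), $\theta$ is strictly increasing in $\gamma$. It tends to $\theta_0$ as $\gamma\to\theta_0$, because $\gamma<\theta<\theta_0$.

By (14), $\ell(\eta)>0$, so $\theta<\theta_*+\gamma$. On the other hand,

$$\ell(\theta)<\frac{\log y(\theta)-\log y(\eta)}\gamma=\frac{-2\log\cos\gamma}\gamma,$$

and the right side tends to $0$ with $\gamma$. Hence $\theta\to\theta_*$ as $\gamma\to0$.

Finally, $\theta_k>\theta_*$ if and only if $y'(\theta_k)<0$. Substituting $L(\theta_k)=\log(k+1)$ and $\cos2\theta_k=(k+2-d)/(k+d)$ in (12) completes the proof of (c). $\square$

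## 7 Conditions for equality when $d=2$

We prove part 2 of Theorem 3.1. Suppose that $0<\varepsilon<\frac12$, $T(\rho,\sigma)\le\varepsilon$ and $E_F(\sigma)-E_F(\rho)=\Omega(\varepsilon)$. Put $\theta=\hat\theta(\varepsilon)$, $\eta=\theta-\gamma$ and $b=\cos^2\theta$. We use the notation of Lemma 4.1 and Proposition 4.3, and omit identity factors in tensor products. Every inequality in (8) is now an equality.

**Step 1: $G$ is a projection that commutes with $\rho$.** By Theorem 4.5(b), the tangent to $\Omega$ at $\varepsilon$ has positive slope and touches the graph only there. Hence $t_i=\varepsilon$ for all $i$. Uniqueness of the maximizer then gives $\Theta(\varphi_i)=\theta$ and $\Theta(\psi_i)=\eta$.

By Lemma 4.2(a), $\angle(\psi_i,\varphi_i)\ge\gamma$. So (7) is an equality, and $(G-G^2)\psi_i=0$. The inequalities in (6) are also equalities, so $\operatorname{Tr}D_-(\mathbb 1-G^2)=0$, that is, $GD_-=D_-$. Thus $G-G^2$ annihilates $M=\rho+D_-$, and $G$ is a projection.

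From $\sigma=GMG$ we get $G\sigma=\sigma$ and $GD_+G=0$, hence $GD_+=0$. Therefore $G$ commutes with $\rho=\sigma+D_+-D_-$. Writing $\psi_i=\cos\gamma\,\varphi_i+\sin\gamma\,\chi_i$ with $G\chi_i=0$, we obtain

$$\sum_ip_i|\chi_i\rangle\langle\varphi_i|=0.$$

**Step 2: the form of $\chi_i$.** Since $d=2$, the largest eigenvalues of $\psi_{i,A}$ and $\varphi_{i,A}$ are $\cos^2\eta$ and $b$. Let $Q_i$ project onto the leading eigenvector of $\psi_{i,A}$. Then $\|Q_i\varphi_i\|=\cos\theta'$ for some $\theta'\in[\theta,\pi/2]$. The Cauchy–Schwarz inequality on the ranges of $Q_i$ and $\mathbb 1-Q_i$ gives

$$\cos\gamma=\langle\psi_i|\varphi_i\rangle\le\cos(\theta'-\eta)\le\cos\gamma.$$

Hence $\theta'=\theta$, so $Q_i$ is also the leading eigenprojection of $\varphi_{i,A}$. Equality in Cauchy–Schwarz gives

$$\psi_i=\frac{\cos\eta}{\cos\theta}\,Q_i\varphi_i+\frac{\sin\eta}{\sin\theta}\,(\mathbb 1-Q_i)\varphi_i.$$

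It follows that $(Q_i-b)\varphi_i=\sin\theta\cos\theta\,\chi_i$. By Step 1,

$$\sum_ip_i\,(Q_i-b)|\varphi_i\rangle\langle\varphi_i|=0. \tag{16}$$

**Step 3: the $\varphi_i$ are least entangled in their span $V$.** Put $\mu=\sum_ip_i|\varphi_i\rangle\langle\varphi_i|$. This decomposition of $\mu$ is optimal, since otherwise the first inequality in (8) would be strict.

The state $\mu$ lies in the relative interior of the set of states on $V$, so the convex function $E_F$ has a supporting functional there. Hence there is a Hermitian operator $K$ on $V$ such that

$$\|v\|^2\,S\big(v_A/\|v\|^2\big)-\langle v|K|v\rangle\ge0\qquad(0\ne v\in V),$$

with equality at every $\varphi_i$. The left side is differentiable at $\varphi_i$, because $\varphi_{i,A}$ is invertible. With $P_V$ the projection onto $V$, the vanishing of its derivative reads

$$K\varphi_i=P_V(-\log\varphi_{i,A})\varphi_i=P_V\big[s(\theta)-L(\theta)(Q_i-b)\big]\varphi_i=s(\theta)\varphi_i.$$

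The last equality uses $\chi_i\perp V$. Thus $K=s(\theta)\mathbb 1$, and so

$$\lambda_{\max}(v_A)\le b<1\quad\text{for every unit vector }v\in V. \tag{17}$$

**Step 4: integrality.** Write $v=e_1\otimes X_1v+e_2\otimes X_2v$ with linear maps $X_1,X_2:V\to B$. By (17), $V$ contains no product vector, so every nontrivial linear combination of $X_1$ and $X_2$ is injective.

We use Kronecker's normal form for matrix pencils [Gan59, Ch. XII]. For a pair with this injectivity property, it states that in suitable bases the pair is a direct sum of $(k+2)\times(k+1)$ blocks with $k\ge0$, possibly together with zero rows. Such a block is the pair of multiplications by $z_1$ and $z_2$ on homogeneous polynomials of degree $k$. This is the pair $(a_1^\dagger,a_2^\dagger)$ on $\operatorname{Sym}^k(\mathbb C^2)$. Hence there is an invertible linear map $R$ from $B$ onto an orthogonal sum $\bigoplus_jB_{k_j}\oplus B'$ such that

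$$RV=\bigoplus_jV_{k_j}.$$

Put $k=\max_jk_j$. By Proposition 5.1(a), the marginal of any unit vector in $RV$ has largest eigenvalue at most $\cos^2\theta_k$. Taking the trace of (16) against $R^\dagger R$ gives

$$\sum_ip_i\langle R\varphi_i|(Q_i-b)|R\varphi_i\rangle=0,$$

and therefore $b\le\cos^2\theta_k$.

Conversely, let $\varphi_U\in V_k$ and $Q_U$ be the images under $U\in U(2)$ of the vector $\varphi$ and projection $Q$ of Section 5. Proposition 5.1(b) gives in the same way

$$\int\langle R^{-1}\varphi_U|(Q_U-\cos^2\theta_k)|R^{-1}\varphi_U\rangle\,dU=0.$$

Since $R^{-1}\varphi_U\in V$, (17) implies $\cos^2\theta_k\le b$.

Thus $\hat\theta(\varepsilon)=\theta_k$. By Theorem 4.5(c), $1\le k\le10$ and $\varepsilon=\varepsilon_k$. $\square$

## 8 Proof of lemmas

**Proof of Lemma 4.1.** On the support of $M$, put

$$G=M^{-1/2}\big(M^{1/2}\sigma M^{1/2}\big)^{1/2}M^{-1/2}.$$

Then $G\ge0$ and $GMG=\sigma$. Since $M^{1/2}\sigma M^{1/2}\le M^2$, operator monotonicity of the square root gives $G\le\mathbb 1$. The remaining statements follow from $\rho\le M$ and $\operatorname{Tr}MG^2=\operatorname{Tr}\sigma$. $\square$

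**Proof of Lemma 4.2.** Let $x,x'\in\mathbb R^d$ be the decreasingly ordered Schmidt coefficients of $\psi$ and $\varphi$. They are unit vectors with nonnegative entries. By von Neumann's trace inequality, the angle $\beta$ between them is at most $\angle(\psi,\varphi)$.

(a) As in [LKAT23, TT26], we differentiate along a great circle. Suppose first that $q\ne1$. Put $Z(x)=\sum_ix_i^{2q}$, and consider the unit-speed curve

$$x_\theta=\Big(\cos\theta,\frac{\sin\theta}{\sqrt{d-1}},\dots,\frac{\sin\theta}{\sqrt{d-1}}\Big).$$

With $z(\theta)=Z(x_\theta)$ we have $\Theta=z^{-1}\circ Z$, and $z'\ne0$ on $(0,\theta_0)$. At a point with positive entries, the gradient of $Z$ on the sphere satisfies

$$|\nabla Z(x)|^2=4q^2\Big(\sum_ip_i^{2q-1}-Z(x)^2\Big),\qquad p_i=x_i^2.$$

If $x\ne x_{\theta_0}$, Proposition A.1 gives $|\nabla Z(x)|\le|\nabla Z(x_\theta)|$ for $\theta=\Theta(x)$. By symmetry, $\nabla Z(x_\theta)$ is tangent to the curve, so its norm is $|z'(\theta)|$. Thus $|\nabla\Theta|\le1$ on the open positive part of the sphere, except at the single point $x_{\theta_0}$.

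Integrating along great circles and using continuity, we get $|\Theta(x)-\Theta(x')|\le\beta$. As $q\to1$, the Tsallis entropies converge uniformly to $S$. The corresponding functions $\Theta$ converge as well, which gives the case $q=1$.

(b) We may assume $0<\beta\le\theta_0$, the other cases being trivial. Write $x'=x\cos\beta+n\sin\beta$, where $n$ is a unit vector orthogonal to $x$. At most $d-1$ entries of $n$ are positive, so $\sum_i(n_i)_+^{2q}\le(d-1)^{1-q}$. Since $2q\le1$, the function $t^{2q}$ is subadditive, and

$$Z(x')\le Z(x)\cos^{2q}\beta+(d-1)^{1-q}\sin^{2q}\beta.$$

As $Z(x)\ge1$, this implies both $Z(x')-Z(x)\le z(\beta)-1$ and $Z(x')\le Z(x)\,z(\beta)$. These are the inequality $H(\varphi_A)-H(\psi_A)\le s(\beta)$ for the Tsallis and Rényi entropies, respectively. $\square$

**Proof of Lemma 4.4.** Convexity gives "$\le$". Conversely, a unit vector $\sqrt t\,v'\oplus\sqrt{1-t}\,v''$ has marginal $tv'_A+(1-t)v''_A$, whose entropy is at least $tH(v'_A)+(1-t)H(v''_A)$. The components of any decomposition of the direct sum form decompositions of the two summands, which gives "$\ge$". The trace distance is also additive over such direct sums, so $\Delta_H$ is concave. $\square$

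## Appendix A. An elementary property of power sums

The following inequality is part of the known description of the joint range of two Rényi entropies [Har09]; see also [BS03]. We include a short proof.

**Proposition A.1.** *Let $q>\frac12$, $q\ne1$, $r=2q-1$ and $0<\theta<\theta_0$. If a probability vector $p\in\mathbb R^d$ satisfies $\sum_ip_i^q=\operatorname{Tr}\tau_\theta^q$, then $\sum_ip_i^r\le\operatorname{Tr}\tau_\theta^r$.*

*Proof.* Let $b>c>0$ be the two eigenvalues of $\tau_\theta$. If $\max_ip_i=\cos^2\theta'$, then $p$ majorizes the spectrum of $\tau_{\theta'}$. Comparing Tsallis entropies gives $\theta\le\theta'$, so every $p_i$ lies in $[0,b]$.

We use Descartes' rule of signs for real exponents: the number of positive zeros of a sum of powers, counted with multiplicity, is at most the number of sign changes in its coefficients. In particular, a nonzero combination of $1,t,t^q$ has at most two positive zeros. We can therefore choose $c_0,c_1,c_2$ so that

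$$g(t)=t^r+c_0+c_1t+c_2t^q$$

satisfies $g(c)=g'(c)=g(b)=0$.

By the same rule, $g$ has no further positive zeros, counting multiplicity, and its four coefficients alternate in sign. The exponents are ordered as $0<1<q<r$ or as $0<r<q<1$, and in both cases $c_0<0$. Thus $g\le0$ on $[0,b]$. Consequently

$$\sum_ip_i^r-\operatorname{Tr}\tau_\theta^r=\sum_ig(p_i)-\operatorname{Tr}g(\tau_\theta)\le0.\qquad\square$$
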